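# A weighted non-stockout probability characterizes optimal policies for the single-item lost-sales model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the periodic review lost-sales model with i.i.d. demand, lead time $L$, holding cost $h$ and penalty cost $p$, under the average cost criterion. For continuous demand, de Kok and Meijer found that the time $T$ between stockouts of an optimal policy satisfies $E[T^2]/E[T]=(2p+h)/h$. We strengthen this necessary condition to an equation that is necessary and sufficient, for every demand distribution with a finite mean. A policy is optimal exactly when each order sets the non-stockout probability of its period of arrival, weighted by the time from that period to the next stockout, equal to $p/(p+h)$. The equation is stable: if the odds of this probability stay, together with $p/h$, in an interval $[a,\kappa a]$, then the cost is at most $\kappa^2$ times the optimum. This bound does not depend on the lead time or the demand distribution, and its exponent cannot be lowered. We also bound all moments of $T$ from both sides. Finally, we determine the price of omitting the weights: the worst-case cost ratio of the best fixed non-stockout probability policy lies between $(1+\sqrt L)/10$ and $1+\sqrt L$.

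**Subject classifications:** inventory/production: lost sales, lead times, optimality conditions; probability: stationary processes.

**Keywords:** lost-sales model, optimality equation, non-stockout probability, worst-case analysis.

## 1. Introduction

We study a single stockpoint that is reviewed periodically, receives its orders after a constant lead time, and loses the demand it cannot meet. Since Karlin and Scarf (1958) and Morton (1969), its optimal policy has been described through the value function of a dynamic program, whose lattice structure was identified by Zipkin (2008). Base stock policies are asymptotically optimal for high penalty costs (Huh et al. 2009), and constant orders for long lead times (Goldberg et al. 2016). Worst-case guarantees include a factor 2 for dual balancing (Levi et al. 2008), $7/3$ for capped base stock policies (Xin 2026), and $\sqrt2$ for base stock policies under continuous review and Poisson demand (Hu 2026).

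Our starting point is Theorem 1 of de Kok and Meijer (2023). It states that, for continuous demand, the stationary time $T$ between stockouts of an optimal policy satisfies
$$\frac{E[T^2]}{E[T]}=\frac{2p+h}{h}. \tag{1}$$
They use (1) to tune the fixed non-stockout probability ($FP_3$) policy of Yaspan (1972) and van Donselaar et al. (1996). Equation (1) cannot certify optimality, since it also applies to the best constant order policy. Its derivation excludes discrete demand. It also perturbs orders upwards only, which by itself gives an inequality, because an optimal order may be zero.

We show that (1) is the average of an equation that holds state by state and characterizes optimality for every demand distribution (Theorem 1). Optimal policies do have a fixed non-stockout probability, equal to the newsvendor fractile, once each outcome is weighted by the time to the next stockout. A policy that meets this equation approximately is approximately optimal, uniformly in the lead time. We also extend (1) to bounds on all moments of $T$ (Corollary 1). As an application, we prove that the worst-case cost ratio of the best $FP_3$-policy has exact order $\sqrt L$ (Theorem 2).

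Several ingredients are known. The marginal cost of an order, $h$ times the expected time to the next stockout minus $p$, underlies (1). It also appears in van Jaarsveld and Arts (2024, Section 4), for a continuation with constant orders. Submodularity in cumulative variables is due to Zipkin (2008). Our price processes are dual variables in the sense of Rockafellar and Wets (1976); see also Brown and Smith (2014). For the newsvendor problem, Levi et al. (2007) showed that an approximate fractile gives a relative cost guarantee. Existence of average-cost optimal policies is treated by Huh et al. (2011).

Section 2 defines the model, and Section 3 derives the optimality equation. Section 4 treats the $FP_3$-policy, and Section 5 concludes.

## 2. Model

Period $t$ ends at time $t$. The demands $D_t$ are nonnegative and i.i.d. with finite mean $\mu$. We call demand *continuous* if its distribution has no atoms. Let $h,p>0$, let $L\ge0$ be an integer, and put $n=L+1$ and $r=p/h$. The order $R_t\ge0$ that arrives at the start of period $t$ is chosen at time $t-n$. The closing stock and the lost demand are
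$$J_t=(J_{t-1}+R_t-D_t)^+,\qquad \ell_t=(D_t-J_{t-1}-R_t)^+. \tag{2}$$

We work in steady state. A *policy* is a stationary sequence $\omega_t=(D_t,J_t,R_{t+n},\xi_t)$, $t\in\mathbb Z$, that satisfies (2) and $E[J_t]<\infty$, and for which $(D_s)_{s>t}$ is independent of $\mathcal F_t=\sigma(\omega_s:s\le t)$. The random vector $\xi_t$ carries any memory or randomization. We write $E_t$ and $P_t$ for conditioning on $\mathcal F_t$. Relations between random variables hold almost surely. The cost of a policy is
$$C=hE[J_t]+pE[\ell_t],$$
and $C^*$ is its infimum. We verify in Section 3 that $C^*$ is the usual minimal long-run average cost. By stationarity, $E[\ell_t]=\mu-E[R_t]$.

*Stockout indicators* are variables $B_t\in\{0,1\}$, recorded in $\xi_t$, such that
$$B_tJ_t=0,\qquad (1-B_t)\ell_t=0. \tag{3}$$
Only a *tie*, where demand exactly exhausts the stock, can be labelled either way. Under continuous demand ties have probability zero, so $B_t=1\{\ell_t>0\}$. A policy *admits* indicators with a given property if they can be obtained by enlarging $\xi_t$, keeping stationarity and the independence of future demand.

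| Symbol | Meaning |
|---|---|
| $D(s,t]$ | $D_{s+1}+\dots+D_t$ |
| $\tau_t$ | $\min\{k\ge0:B_{t+k}=1\}$ |
| $T_t$ | $1+\tau_{t+1}$, the time from $t$ to the first later stockout |
| $T$ | $T_t$ given $B_t=1$, the stationary time between stockouts |

*Table 1: Notation.*

Observe that $\tau_t=(1-B_t)T_t$. Stationarity gives
$$P\{\tau_t=i\}=P\{\tau_t\ge i\}-P\{\tau_{t-1}\ge i+1\}=P\{B_{t-1}=1,\ \tau_t\ge i\}.$$
If $\tau_t$ is finite, summation over $i$ yields
$$P\{B_t=1\}=\frac1{E[T]},\qquad E\binom{\tau_t}{k}=\frac{E\binom{T}{k+1}}{E[T]}. \tag{4}$$
Hence (1) is equivalent to $E[\tau_t]=r$. When $E[\tau_t]<\infty$, we define the *weighted non-stockout probability* and its odds by
$$W_t=\frac{E_{t-n}[(1-B_t)T_t]}{E_{t-n}[T_t]},\qquad \rho_t=\frac{W_t}{1-W_t}. \tag{5}$$
Both are evaluated when $R_t$ is ordered. In proofs we normalize $h=1$.

## 3. Optimal policy

We first develop a way to compare policies. We then construct a policy for which the marginal cost of every order is zero.

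**Lemma 1.** *Any two policies can be realized on the same demands so that the pair is stationary and future demand is independent of the joint past. For a variable of either policy, conditioning on the joint past is then the same as conditioning on that policy's own past.*

*Proof.* Generate the policies conditionally independently given $\mathbf D=(D_t)_{t\in\mathbb Z}$. The joint law is shift invariant. Let $X$ be an integrable variable of the first policy. Let $U$ and $V$ be bounded variables from the pasts, at time $t$, of the first and the second policy. Future demand is independent of the second past, so $\bar V=E[V\mid\mathbf D]$ depends only on $(D_s)_{s\le t}$. With $E_t$ referring to the first policy,
$$E[XUV]=E[XU\bar V]=E[E_t[X]U\bar V]=E[E_t[X]UV].$$
This proves the claim on conditioning. Taking for $X$ a function of future demand proves the independence. ∎

Thus either policy may be included in the variables $\xi_t$ of the other. In the next lemma, $\lambda_t$ acts as the price of a unit in period $t$.

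**Lemma 2.** *Let $\lambda_t$ be bounded, adapted and jointly stationary with a policy, and let $E_{t-n}[\lambda_t]=0$. Then*
$$E[\lambda_tD_t]=E\big[(E_t[\lambda_{t+1}]-\lambda_t)J_t\big]+E[\lambda_t\ell_t]. \tag{6}$$
*If in addition $E_t[\lambda_{t+1}]-\lambda_t\le h$ and $\lambda_t\le p$, then $E[\lambda_tD_t]\le C^*$.*

*Proof.* Multiply the balance equation $D_t=R_t+J_{t-1}-J_t+\ell_t$ by $\lambda_t$. We have $E[\lambda_tR_t]=0$, because $R_t$ is $\mathcal F_{t-n}$-measurable. Stationarity gives $E[\lambda_tJ_{t-1}]=E[\lambda_{t+1}J_t]$. This proves (6). By Lemma 1, (6) also holds with the stock and lost demand of any other policy. Under the two inequalities, its right-hand side is at most the cost of that policy. ∎

The construction starts from discounted costs. Its main point is that an optimizer who may place negative orders never does so. For $0<\beta<1$, let
$$f_\beta(k)=\sum_{i=0}^{k-1}\beta^i-r\beta^k,\qquad k=0,1,\dots,\infty.$$

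**Lemma 3.** *Let demand be continuous, and let the system start empty, with $J_0=R_1=\dots=R_L=0$. There are nonnegative orders $R_t$, $t\ge n$, each a function of $D_1,\dots,D_{t-n}$, such that*
$$E_s[f_\beta(\tau_{s+n})]=0\quad(s\ge0),\qquad B_sE_s[f_\beta(\tau_{s+j})]\le0\quad(s\ge n,\ j\ge1). \tag{7}$$

*Proof. Step 1: a relaxed problem.* In terms of cumulative arrivals $A_t$ and cumulative sales $S_t$, the dynamics (2) read
$$S_t=\min\{S_{t-1}+D_t,A_t\},\qquad J_t=A_t-S_t,\qquad \ell_t=S_{t-1}+D_t-S_t. \tag{8}$$
For $x=(x_0,\dots,x_n)\in\mathbb R^{n+1}$, put $S_0=x_0$ and $A_i=x_i$ for $1\le i\le n$. For $t>n$, allow $A_t$ to be any real Borel function of $D_1,\dots,D_{t-n}$. Let $G(x)$ be the infimum of the expectation of
$$\sum_{t\ge1}\beta^{t-1}(J_t+r\ell_t)=\sum_{t\ge1}\beta^{t-1}\Big(A_t-S_t+r(1-\beta)\big(x_0+D(0,t]-S_t\big)\Big). \tag{9}$$
The function $G$ is finite, nonnegative and Lipschitz. It is unchanged when a constant is added to all coordinates.

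By (8), $S_t$ is the minimum of $x_0+D(0,t]$ and the numbers $A_i+D(i,t]$, $1\le i\le t$. Thus $-S_t$, and with it each term of (9), is submodular in $(x_0,A_1,\dots,A_t)$. Componentwise maxima and minima of admissible sequences are admissible. Therefore
$$G(x\wedge x')+G(x\vee x')\le G(x)+G(x').$$

The cost of period $n$ makes $G(u,a)\to\infty$ as $|a|\to\infty$, for each $u\in\mathbb R^n$. Let $\phi(u)$ be the least minimizer of $G(u,\cdot)$. For $u\le u'$, submodularity shows that $\phi(u)\wedge\phi(u')$ also minimizes $G(u,\cdot)$. So $\phi$ is nondecreasing. It commutes with adding constants, and is therefore continuous.

Put $X_t=(S_t,A_{t+1},\dots,A_{t+L})$. Conditioning on $D_1$ gives
$$G(x)\ge E\big[J_1+r\ell_1+\beta G(X_1,\phi(X_1))\big].$$
Iterating this and using $G\ge0$, we see that the rule $A_{t+n}=\phi(X_t)$ attains $G$ from every state. We apply this rule for $t\ge0$, starting from $X_0=0$ and $A_0=0$.

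*Step 2: its orders are nonnegative.* Suppose $X_0=0$ and $A_n=a<0$. Adding $|a|$ to all $A_t$ with $t\ge n$ lowers $\ell_n$ by $|a|$ and changes no other cost. Hence $\phi(0)\ge0$, and the chain
$$S_t\le A_{t+1}\le\dots\le A_{t+n}$$
holds at $t=0$. If it holds at $t$, then $S_t\le S_{t+1}\le A_{t+1}$, so $X_{t+1}\ge X_t$. Monotonicity of $\phi$ gives $A_{t+n+1}\ge A_{t+n}$, and the chain holds at $t+1$.

*Step 3: the equality.* Fix $s\ge0$ and $1\le j\le n$. Put $x=(S_s,A_{s+1},\dots,A_{s+n})$, and let $e$ be the indicator vector of the coordinates $j,\dots,n$. Let $g(\epsilon)$ be the conditional expected cost after time $s$ when $\epsilon$ is added to every $A_t$ with $t\ge s+j$. Then $g(0)=G(x)$ and $g(\epsilon)\ge G(x+\epsilon e)$.

Almost surely no period is a tie. So the perturbed $S_t$ has derivative $1\{t\ge s+j+\tau_{s+j}\}$ at $\epsilon=0$, and it is 1-Lipschitz in $\epsilon$. Dominated convergence in (9) gives
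$$g'(0)=\beta^{j-1}E_s[f_\beta(\tau_{s+j})].$$
For $j=n$, the definition of $\phi$ gives $G(x+\epsilon e)\ge G(x)$ for both signs of $\epsilon$. This proves the equality in (7), which also implies the inequality for $j\ge n$.

*Step 4: the inequality.* Let $j<n$, $s\ge n$ and $B_s=1$, so that $A_s=S_s=x_0$. Define $y_i=x_0$ for $i\le0$, $y_i=x_i$ for $0<i<j$, and
$$y_i=\phi(y_{i-n},\dots,y_{i-1}),\qquad j\le i\le n.$$
Write $y=(y_0,\dots,y_n)$. For $i\ge j$ we have $x_i=\phi(X_{s+i-n})$, and every argument dated $s$ or earlier is at most $x_0$. Induction on $i$ gives $x\le y$.

Moreover, $y$ minimizes $G$ among vectors with the same coordinates $0,\dots,j-1$. To see this, start the relaxed problem at time $j-n$ in the state $(y_{j-n},\dots,y_{j-1})$. Up to time $0$, cumulative sales equal $x_0$ whatever the demand, and costs do not depend on the decisions. The optimal rule therefore selects $y_j,\dots,y_n$, at a cost equal to a constant plus $\beta^{n-j}G(y)$. Every other deterministic selection is admissible too, which proves the claim.

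For $\epsilon>0$, apply submodularity to $y$ and $x+\epsilon(\mathbf 1-e)$, and use translation invariance:
$$G(x)+G(y-\epsilon e)\le G(x-\epsilon e)+G(y).$$
Since $G(y-\epsilon e)\ge G(y)$, we get $g(-\epsilon)\ge G(x-\epsilon e)\ge g(0)$. Thus $g'(0)\le0$. ∎

**Lemma 4.** *For every demand distribution there is a policy $\pi^*$ with stockout indicators such that*
$$E_{t-n}[\tau_t]=r,\qquad B_tE_t[\tau_{t+j}]\le rB_t\quad(j\ge1). \tag{10}$$

*Proof.* Add an independent uniform $(0,1/m)$ variable to each demand, and apply Lemma 3 with $\beta=1-1/m$. Fix an integer $k>2r$. The function $f_\beta$ is increasing, $f_\beta(0)=-r$, and $f_\beta(k)\ge r$ for large $m$. Hence (7) implies $P_{t-n}\{\tau_t\ge k\}\le1/2$ for $t\ge n$.

Two bounds follow, uniformly in large $m$. First, applying this inequality at times spaced $k+n$ apart gives
$$P\{\tau_t\ge i(k+n)\}\le2^{-i}.$$
Second, orders are nonnegative, so $\tau_t\ge k$ whenever $D(t-n,t+k-1]\le A_t-S_{t-n}$. Markov's inequality then gives
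$$A_t-S_{t-n}\le2(n+k)(\mu+1).$$
The left-hand side bounds both $R_t$ and $J_t$.

Move the time origin to an independent period that is uniform on $\{m+1,\dots,2m\}$. Pad the sequence $\omega_t=(D_t,J_t,R_{t+n},B_t)$ with zeros on the left. The resulting laws are tight in the product topology. Any weak limit point as $m\to\infty$ is stationary and has the original demand distribution. It satisfies (2) and (3), since these conditions are closed.

Let $\Phi\ge0$ be a bounded continuous function of finitely many $\omega_s$ with $s\le0$. For large $m$, $\Phi$ is independent of future demand, and
$$E[\Phi f_\beta(\tau_n)]=0,\qquad E[\Phi B_0f_\beta(\tau_j)]\le0.$$
The independence passes to the limit. So do the two relations, with $f_\beta(\tau_j)$ replaced by $\tau_j-r$. Indeed, $\min\{\tau_j,N\}$ is a continuous function of the sequence, $f_\beta(i)\to i-r$ with $|f_\beta(i)|\le i+r$, and the tails of $\tau_j$ are uniformly geometric. As $\Phi$ is arbitrary, (10) follows. ∎

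We can now state the main result.

**Theorem 1 (Weighted optimality equation for lost-sales systems).** *Let demand have any distribution with a finite mean.*

*(i) An optimal policy exists, and for every policy the following are equivalent:*

- *(a) the policy is optimal;*
- *(b) it admits stockout indicators with $E_{t-n}[\tau_t]=p/h$;*
- *(c) it admits stockout indicators with $E[\tau_t]<\infty$ and $W_t=\dfrac{p}{p+h}$.*

*(ii) Suppose that a policy has stockout indicators with $E[\tau_t]<\infty$, and that $\rho_t$ and $p/h$ lie in a fixed interval $[a,\kappa a]$ with $a>0$. Then*
$$C\le\kappa^2C^*.$$

*Proof.* We begin with (ii). Put $m_t=E_{t-n}[\tau_t]$ and
$$w_t=\sum_{k\ge0}W_tW_{t+1}\cdots W_{t+k}.$$
Comparison with geometric series gives $w_t\in[a,\kappa a]$. By (5), $m_t=W_t(1+E_{t-n}[m_{t+1}])$. Iterating this $N$ times leaves a nonnegative remainder with mean at most $(\kappa a/(1+\kappa a))^NE[\tau_t]$. Hence $m_t=E_{t-n}[w_t]$. Since $w_t=W_t(1+w_{t+1})$ and $r\in[a,\kappa a]$, we also have
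$$1+w_{t+1}-w_t=\frac{w_t}{\rho_t}\in[1/\kappa,\kappa],\qquad w_t\in[r/\kappa,\kappa r].$$

Define $\lambda_t=E_t[w_t-\tau_t]$. Then $E_{t-n}[\lambda_t]=0$. The process is bounded, because $\tau_t\le n+\tau_{t+n}$ and $m_{t+n}\le\kappa a$. Using $\tau_{t+1}-\tau_t=B_tT_t-1$, we find
$$E_t[\lambda_{t+1}]-\lambda_t=E_t[w_t/\rho_t]-B_tE_t[T_t],\qquad \lambda_t=E_t[w_t]-(1-B_t)E_t[T_t]. \tag{11}$$
Thus $\lambda_t/\kappa$ meets both inequalities of Lemma 2. Combining that lemma with (3) and (11) gives
$$\kappa C^*\ge E[\lambda_tD_t]=E\Big[\frac{w_t}{\rho_t}J_t+w_t\ell_t\Big]\ge\frac C\kappa .$$
This proves (ii).

For (i), condition (b) makes the numerator in (5) equal to $r$ and the denominator equal to $1+r$. So (b) implies (c). Part (ii) with $\kappa=1$ shows that (c) implies (a). In particular, the policy $\pi^*$ of Lemma 4 is optimal.

Mark the variables of $\pi^*$ with a star. For this policy $w_t=\rho_t=r$, so its price is $\lambda_t^*=r-E_t[\tau_t^*]$, and $E[\lambda_t^*D_t]=C^*$. Couple an arbitrary policy with $\pi^*$ by Lemma 1. Then (6) and (11), applied to $\lambda^*$, give
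$$C-C^*=hE\big[B_t^*T_t^*J_t+(1-B_t^*)T_t^*\ell_t\big]. \tag{12}$$
If the policy is optimal, both terms vanish. As $T_t^*\ge1$, the variables $B_t^*$ satisfy (3) for this policy too. They satisfy (b) by (10) and Lemma 1. ∎

Averaging (b) and using (4) recovers (1), including the finiteness of $E[T^2]$. For discrete demand, (1) remains exact once ties are suitably labelled.

Part (ii) gives a quantitative converse of (1). If a policy satisfies (1) and $\rho_t\in[a,\kappa a]$, then $p/h=E[\tau_t]=E[w_t]$ lies in the same interval automatically. So the policy is within a factor $\kappa^2$ of optimal.

The proof also shows that $C^*=-h\,\mathrm{Cov}(\tau_t^*,D_t)$. By (12), under continuous demand every optimal policy runs out of stock in the same periods as $\pi^*$.

Nothing was lost by working in steady state. Consider any nonanticipating ordering rule that starts empty, and take $h=1$. Summing the calculation of Lemma 2 over $N$ periods and using $\lambda_t^*\ge-n$ shows that its expected cost in these periods is at least $NC^*-nE[J_N]$. If its upper average cost is finite, then $E[J_N]$ is bounded along a subsequence, so that average is at least $C^*$. Conversely, copying the orders of a simulated $\pi^*$ from an empty start adds no stock and only a bounded total of lost demand.

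**Proposition 1.** *The bound in Theorem 1(ii) cannot be replaced by any function of $\kappa$ that is $o(\kappa^2)$.*

*Proof.* Take $L=0$, $h=1$, $p=4$, $z\ge1$ and $q=1/(4z^2)$. Demand is 2 with probability $q$ and 1 otherwise. Stocking one unit in every period shows that $C^*\le z^{-2}$. Consider a policy with two modes.

In the *normal* mode, a fair coin decides whether the stock is raised to one or two units. With one unit, ties are labelled at random so that the stockout probability is $1/2$. With two units, every tie counts as a stockout and triggers the *quiet* mode. In the quiet mode one unit is stocked, and ties are labelled so that the stockout probability is $1/(4z)$. Each stockout there restores the normal mode with probability $1/2$.

Put $\theta=1/4+q/2$. The mean of $T_t$ is $1/\theta$ if period $t+1$ is normal, and $4z$ if it is quiet. In the three situations above, $\rho_t$ therefore equals
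$$1,\qquad \frac{z(1-q)}{\theta},\qquad \frac{4z-1}{1/2+1/(8z\theta)} .$$
These values and $p/h$ lie in $[1,8z]$, so we may take $\kappa=8z$. The normal mode has stationary probability $z/(z+1)\ge1/2$. Hence $C\ge(1-q)/4\ge3/16$, and $C/C^*\ge3\kappa^2/1024$. ∎

Equation (1) says that $E\binom T2/E\binom T1=p/h$. The next result bounds all subsequent ratios.

**Corollary 1.** *Every optimal policy, with the indicators from the proof of Theorem 1, satisfies*
$$\frac ph\le\frac{E\binom T{k+1}}{E\binom Tk}\le\frac ph+L\qquad(k\ge1), \tag{13}$$
$$\frac p{p+(L+1)h}\le P_{t-n}\{B_t=0\}\le\frac p{p+h}. \tag{14}$$

*Proof.* These indicators satisfy (10). For $j\ge1$, the event $\{\tau_t\ge j\}$ belongs to $\mathcal F_{t+j-1}$, and $\tau_{t+j}\le L+\tau_{t+j+L}$. Hence
$$E[\tau_{t+j};\tau_t\ge j]\le(r+L)P\{\tau_t\ge j\}.$$
Split $\{\tau_t<j\}$ according to the first stockout and apply the inequality in (10). This gives $E[\tau_{t+j};\tau_t<j]\le rP\{\tau_t<j\}$. As $E[\tau_{t+j}]=r$, it follows that
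$$E[\tau_{t+j};\tau_t\ge j]\ge rP\{\tau_t\ge j\}.$$
For $k\ge2$ we have the counting identities
$$\binom{\tau_t}{k}=\sum_{j\ge1}\binom{j-1}{k-2}1\{\tau_t\ge j\}\,\tau_{t+j},\qquad \binom{\tau_t}{k-1}=\sum_{j\ge1}\binom{j-1}{k-2}1\{\tau_t\ge j\}.$$
With (4) and induction on $k$, these prove that all moments are finite and that (13) holds.

By (10), $1=E_{t-n}[B_tT_t]\le(1+r)P_{t-n}\{B_t=1\}$, which is the upper bound in (14). The lower bound follows by taking conditional expectations in $\tau_t\le(1-B_t)(n+\tau_{t+n})$. ∎

Bounds of the type (14) go back to Morton (1969, 1971), and the left-hand fractile corresponds to the cost comparison of Janakiraman et al. (2007). We include (14) because the next section uses it.

## 4. Myopic policies

The $FP_3$-policy replaces the weights $T_t$ in (5) by a constant and adjusts the target. This removes all dependence on future orders. De Kok and Meijer (2023) report that it performs very well. We determine how much it can lose. Demand is continuous throughout this section.

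### 4.1. Fixed non-stockout probability policy

An *$FP_3$-policy with target $1-\alpha$* is a policy with $P_{t-n}\{B_t=1\}=\alpha$. We use the variables $S_t$, $A_t$ and $X_t$ of Lemma 3, normalized by $S_0=0$. For $u=(u_0,\dots,u_L)$, put
$$M(u)=\min_{0\le i\le L}\{u_i+D(i,n]\},\qquad H(u,a)=P\{M(u)>a\}.$$
By (8), every policy satisfies
$$P_{t-n}\{B_t=1\}=H(X_{t-n},A_t). \tag{15}$$

For $0<\alpha<1$, let $\psi(u)=\min\{a:H(u,a)\le\alpha\}$. This map is nondecreasing, commutes with adding constants, and has $\psi(0)\ge0$. Let $\hat A_t$ result from the rule $\hat A_{t+n}=\psi(\hat X_t)$ with $\hat X_0=0$. Its orders are nonnegative by the induction in Step 2 of Lemma 3. Its inventory position is at most the $(1-\alpha)$-quantile of $D(0,n]$. Averaging over the time origin, as in Lemma 4, shows that an $FP_3$-policy exists for each such target.

**Lemma 5.** *Let $h=1$, and let $C^*(b)$ be the optimal cost for penalty cost $b>0$. Every $FP_3$-policy with target $b/(1+b)$ satisfies*
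$$bE[\ell_t]\le C^*(b),\qquad E[J_t]+bE[\ell_t]\le C^*(nb).$$

*Proof.* Here $\alpha=1/(1+b)$. By (15), $A_t\ge\psi(X_{t-n})$. Since $X_0\ge0$, and both (8) and $\psi$ are monotone, induction gives $A_t\ge\hat A_t$ for $t\ge1$.

Let primes denote an optimal policy for a penalty cost $b'<b$. By (14), its conditional stockout probability exceeds $\alpha$, so $A'_t\le\psi(X'_{t-n})$. All coordinates of $X'_0$ are at most $A'_L$, and induction gives $A'_t\le\hat A_t+A'_L$. Taking expectations, dividing by $t$ and letting $t\to\infty$ yields $E[R_t]\ge E[R'_t]$. Hence
$$E[\ell_t]\le E[\ell'_t]\le C^*(b')/b'\le C^*(b)/b'.$$
Letting $b'\uparrow b$ proves the first inequality.

For the second, take
$$\lambda_t=\frac1\alpha\sum_{i=0}^LE_t[B_{t+i}-\alpha].$$
Then $E_{t-n}[\lambda_t]=0$, $\lambda_t\le nb$ and $E_t[\lambda_{t+1}]-\lambda_t=1-B_t/\alpha$. Lemma 2 and (3) give $E[J_t]+E[\lambda_t\ell_t]\le C^*(nb)$.

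The term $i=0$ contributes $bE[\ell_t]$ to $E[\lambda_t\ell_t]$. For $1\le i\le L$, given $\mathcal F_{t+i-n}$, both $B_{t+i}$ and $\ell_t$ are nondecreasing functions of the next $n$ demands. Nondecreasing functions of independent variables are nonnegatively correlated (Harris 1960). So $E[(B_{t+i}-\alpha)\ell_t]\ge0$, which completes the proof. ∎

### 4.2. Worst-case behaviour of the $FP_3$-policy

**Theorem 2 (Cost of omitting the weights).** *Let $\nu=(1+\sqrt{1+4L})/2$, so that $\nu\le1+\sqrt L$.*

*(i) Every $FP_3$-policy with target $p/(p+\nu h)$ has cost at most $\nu C^*$.*

*(ii) For every $L\ge1$ there are costs $p,h$ and a bounded demand with a density such that every $FP_3$-policy, whatever its target, has cost greater than $(1+\sqrt L)C^*/10$.*

*Proof.* (i) Put $b=r/\nu$. Let $C_h$ and $C_p$ be the holding and penalty parts of $C^*$. Then $C^*(b')\le C_h+(b'/r)C_p$ for every $b'$. Lemma 5 and $\nu^2=\nu+L$ give
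$$C\le C^*(nb)+(\nu-1)C^*(b)\le\nu C_h+\frac{L+\nu}{\nu}C_p=\nu C^*.$$

(ii) Fix $L$, put $K=1+\sqrt L$, and let $\delta>0$ be small. Set $\eta=\delta\sqrt L/2$, $h=1$ and $p=1/(2\eta)$. Let $D=\bar D+U$, where $U$ is independent of $\bar D$ and uniform on $(0,\delta^2)$. The variable $\bar D$ has
$$P\{\bar D=0\}=\eta,\qquad P\{\bar D=K+1\}=(L-1)\delta,\qquad P\{\bar D=2K\}=\delta,$$
and equals $K$ otherwise. As $\delta\to0$,
$$\gamma:=E[(D-K)^+]=2K\eta+O(\delta^2),\qquad \mu-K=K\eta+O(\delta^2).$$

*The optimal cost.* Let $v_t=\min\{\bar D_t,K+1\}$ if none of $\bar D_{t-L},\dots,\bar D_{t-1}$ exceeds $K$, and let $v_t=\min\{\bar D_t,K\}$ otherwise. Any $n$ consecutive values of $v_t$ sum to at most $nK+1$. Thus
$$R_t=v_{t-n},\qquad J_t=nK+1-\sum_{i=t-L}^tv_i,\qquad \ell_t=D_t-v_t$$
are nonnegative. They satisfy the balance equation and the stationarity and measurability conditions used to prove (6). Applying (6) to them with the price $\lambda^*$ gives
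$$C^*\le E[J_t]+pE[\ell_t]=1+p(K-1)\delta+O(\delta)=2+O(\delta).$$

Now consider any $FP_3$-policy. There are two cases.

*Case $\alpha>L\delta$.* A stockout requires $D_t>R_t$, and $P\{D>K+\delta^2\}=L\delta$. Hence $R_t\le K+\delta^2$, and
$$C\ge p(\mu-K-\delta^2)=K/2+O(\delta).$$

*Case $\alpha\le L\delta$.* We show that the policy fails to remove the surplus left by a low demand. Consider the event that none of $\bar D_1,\dots,\bar D_n$ is $0$ and at least one is $2K$. Its probability is $n\delta+O(\delta^2)$, which exceeds $L\delta$ for small $\delta$. On this event,
$$M(u)\ge\min\Big\{u_0+(n+1)K,\ \min_{1\le i\le L}\big(u_i+(n-i)K\big)\Big\}.$$
By (15), $A_t$ is at least the right-hand side evaluated at $u=X_{t-n}$. With $a_t=A_t-Kt$ and $s_t=S_t-Kt$, this reads
$$a_t\ge\min\{s_{t-n}+K,\ a_{t-L},\dots,a_{t-1}\}. \tag{16}$$

Let $\sigma\le t$ be the last period with $\bar D_\sigma=0$, and put $Z=\sum_{j=\sigma-L}^t(D_j-K)^+$. Repeated use of (16) shows that one of the following holds:

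1. $a_t\ge s_i+K$ for some $i\in[\sigma-n,t-n]$;
2. $a_t\ge a_i\ge s_i$ for some $i\in[\sigma-L,\sigma-1]$.

By (8), $s_t\le s_i+\sum_{j=i+1}^t(D_j-K)$. In the first alternative this sum is at most $Z$. In the second it includes period $\sigma$, so it is at most $Z-K+\delta^2$. In both,
$$J_t=a_t-s_t\ge K-\delta^2-Z.$$

We have $P\{t-\sigma=j\}=\eta(1-\eta)^j$ and $E[Z\mid t-\sigma=j]\le(L+j)\gamma/(1-\eta)$. As $J_t\ge0$,
$$C\ge\sum_{j\ge0}\eta(1-\eta)^j\Big(K-\delta^2-\frac{(L+j)\gamma}{1-\eta}\Big)^+ .$$
As $\delta\to0$, the right-hand side converges to
$$K\int_0^{1/2}(1-2x)e^{-x}\,dx=(2e^{-1/2}-1)K>0.21K.$$

The bounds in both cases do not depend on the target or on the policy. Since $C^*\le2+O(\delta)$, a sufficiently small $\delta$ gives $C/C^*>K/10$ for all $FP_3$-policies. ∎

For $L=1$ the guarantee in (i) is $(1+\sqrt5)/2<1.62$, which is below the general factor 2 of dual balancing. By (ii), no way of tuning the target, through (1) or otherwise, gives the $FP_3$-policy a guarantee that is independent of the lead time.

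## 5. Conclusions

The moment equation of de Kok and Meijer is the average of a weighted newsvendor equation. That equation characterizes optimal policies for every demand distribution with a finite mean, and a violation by a factor $\kappa$ costs at most a factor $\kappa^2$. Dropping the weights gives the $FP_3$-policy, whose worst-case cost ratio is of order $\sqrt L$.

Several questions remain. The weights depend on future orders, so Theorem 1 tests a given policy but is not an algorithm for finding one. Its parameter $\kappa$ is a worst case over states, and a version that tolerates large deviations in rare states would suit simulation better. Finally, the instances in Theorem 2(ii) are strongly multimodal, so they do not conflict with the reported numerical performance of the $FP_3$-policy. We do not know whether that policy has a constant guarantee for log-concave demand.

## References

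Brown DB, Smith JE (2014) Information relaxations, duality, and convex stochastic dynamic programs. *Oper. Res.* 62(6):1394–1415.

de Kok T, Meijer MS (2023) Fixed non-stockout-probability policies for the single-item lost-sales model. arXiv:2304.06936, revised 2024.

Goldberg DA, Katz-Rogozhnikov DA, Lu Y, Sharma M, Squillante MS (2016) Asymptotic optimality of constant-order policies for lost sales inventory models with large lead times. *Math. Oper. Res.* 41(3):898–913.

Harris TE (1960) A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56:13–20.

Hu M (2026) A tight $\sqrt2$ guarantee for base stock and a 1.6 guarantee for $(r,Q)$ policies in continuous-review lost-sales inventory systems. arXiv:2610.34576.

Huh WT, Janakiraman G, Muckstadt JA, Rusmevichientong P (2009) Asymptotic optimality of order-up-to policies in lost sales inventory systems. *Management Sci.* 55(3):404–420.

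Huh WT, Janakiraman G, Nagarajan M (2011) Average cost single-stage inventory models: An analysis using a vanishing discount approach. *Oper. Res.* 59(1):143–155.

Janakiraman G, Seshadri S, Shanthikumar JG (2007) A comparison of the optimal costs of two canonical inventory systems. *Oper. Res.* 55(5):866–875.

Karlin S, Scarf H (1958) Inventory models of the Arrow–Harris–Marschak type with time lag. *Studies in the Mathematical Theory of Inventory and Production* (Stanford University Press), 155–178.

Levi R, Janakiraman G, Nagarajan M (2008) A 2-approximation algorithm for stochastic inventory control models with lost sales. *Math. Oper. Res.* 33(2):351–374.

Levi R, Roundy RO, Shmoys DB (2007) Provably near-optimal sampling-based policies for stochastic inventory control models. *Math. Oper. Res.* 32(4):821–839.

Morton TE (1969) Bounds on the solution of the lagged optimal inventory equation with no demand backlogging and proportional costs. *SIAM Rev.* 11(4):572–596.

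Morton TE (1971) The near-myopic nature of the lagged-proportional-cost inventory problem with lost sales. *Oper. Res.* 19(7):1708–1716.

Rockafellar RT, Wets RJ-B (1976) Nonanticipativity and $L^1$-martingales in stochastic optimization problems. *Math. Programming Stud.* 6:170–187.

van Donselaar K, de Kok T, Rutten W (1996) Two replenishment strategies for the lost sales inventory model: A comparison. *Internat. J. Production Econom.* 46–47:285–295.

van Jaarsveld W, Arts J (2024) Projected inventory-level policies for lost sales inventory systems: Asymptotic optimality in two regimes. *Oper. Res.* 72(5); arXiv:2101.07519.

Xin L (2026) Preprint proving a $7/3$ guarantee for capped base-stock policies, as reported in Hu (2026).

Yaspan A (1972) Fixed-stockout-probability order quantities with lost sales and time lag. *Oper. Res.* 20(4):903–904.

Zipkin P (2008) On the structure of lost-sales inventory models. *Oper. Res.* 56(4):937–944.
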